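# Best possible second-order optimality conditions in multivalued optimization using unbounded and noncompact approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two second-order multiplier rules for set-constrained multivalued vector optimization in normed spaces. The objective is described by approximations which need not be bounded, convex or compact. The first rule is necessary for weak efficiency when the ordering cone has interior points. The second is sufficient for firm efficiency of order 2 when it holds uniformly on sets of second-order directions that capture all feasible sequences; in finite dimensions, tangent directions can be tested one at a time. The rules contain the second-order conditions of Khanh and Tuan, and converse theorems show that neither can be improved with the same data. These converses concern remainders measured relative to the bilinear term, which are the usual remainders when the bilinear part is bounded. For bounded exact approximations and feasible sets generated by parabolas, the second rule characterizes firm efficiency of the given problem in any dimension.

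**Key words.** Approximations of multifunctions, second-order tangent sets, multiplier rules, weak efficiency, firm efficiency

**Mathematics Subject Classification:** 90C29, 90C46, 49J52, 49J53

## 1. Introduction and preliminaries

When a mapping is not differentiable, its Taylor polynomial can often be replaced by a set of polynomials, one of which fits the mapping at each nearby point. Such sets are the approximations of Jourani and Thibault [9] for order 1 and of Allali and Amahroq [1] for order 2. They exist even for discontinuous mappings, provided that unbounded sets are admitted.

Khanh and Tuan applied approximations to single-valued vector problems in [10] and to multivalued ones in [11], which is our starting point. Problems with further constraints are treated in [12, 13]. The main results of [11], Theorems 4.1 and 4.2, are conditions on two second-order tangent sets, in the manner of [4, 8, 16]. Both require an asymptotically pointwise compact approximation with a bounded linear part $A$. The sufficient condition also requires that the space of variables be finite dimensional and that $A$ map every tangent direction into the closure of the ordering cone. There, boundedness of $A$ forces all nearby values of the objective to converge to the reference value, and the last assumption excludes first-order trade-offs between criteria. To our knowledge, the later second-order sufficient conditions based on approximations retain compactness and finite dimensionality.

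More is known for smooth data. Scalar problems over nonconvex sets in finite dimensions are studied in [2, 15]. Scalar conditions without gap in infinite dimensions are obtained in [5] under weak-star semicontinuity and Legendre-type assumptions. Gfrerer [7] obtained conditions for scalar and vector problems in Banach spaces which are best possible for the second-order information used. Firm efficiency of multifunctions is studied in [6] by other tools.

In this paper we remove the four assumptions of [11] listed above and determine exactly what an approximation can decide. Theorem 3.1 gives the strongest necessary condition and Theorem 3.2 the weakest sufficient one, in the senses specified there. Corollary 4.1 shows that, for a smooth nondegenerate objective in finite dimensions, no condition using only derivatives and tangent sets can handle infinitely many critical rays. Theorem 3.2 passes this barrier by testing whole sets of directions, and Theorem 4.1 shows that it has no gap for a broad class of problems. The idea of proving that a condition is best possible is taken from [7]. Uniform conditions on nearly critical directions go back to [14], and our sets of directions are related to the upper second-order approximation sets of [3].

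Let $X$ and $Y$ be real normed spaces, $C\subseteq Y$ a convex cone with $0\in C$ and $\operatorname{cl}C\ne Y$, $S\subseteq X$ and $F:X\to2^Y$. We study

$$\text{(P)}\qquad \min F(x),\quad\text{subject to } x\in S.$$

After translations, the reference point is $(0,0)$, with $0\in S$ and $0\in F(0)$. The rest of this section fixes notation. Section 2 introduces the approximations of $F$ and of $S$. Section 3 contains the two rules and their converses. Section 4 gives pointwise forms and conditions without gap.

We write $L(X,Y)$ and $B(X,X,Y)$ for the spaces of bounded linear and bilinear mappings, $d$ for distance, and $C^*$ for the positive polar cone of $C$. Put

$$\Lambda=\{c^*\in C^*\mid\|c^*\|=1\},\qquad \xi(y)=\sup_{c^*\in\Lambda}\langle c^*,y\rangle .$$

By separation, $d(y,-C)=\max\{\xi(y),0\}$, and the supremum is attained when it is positive. If $\operatorname{int}C\neq\emptyset$, then $\xi<0$ on $-\operatorname{int}C$, and each $y\notin-\operatorname{int}C$ satisfies $\langle c^*,y\rangle\ge0$ for some $c^*\in\Lambda$.

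The three tangent sets of $S$ at $0$ are

$$T(S)=\{v\mid\exists t_n\to0^+,\ \exists v_n\to v,\ t_nv_n\in S\},$$

$$T^2(S,v)=\{w\mid\exists t_n\to0^+,\ \exists w_n\to w,\ t_nv+\tfrac12t_n^2w_n\in S\},$$

$$T''(S,v)=\{w\mid\exists t_n,\rho_n\to0^+,\ t_n/\rho_n\to0,\ \exists w_n\to w,\ t_nv+\tfrac12t_n\rho_nw_n\in S\}.$$

**Lemma 1.1** [8]. *Let $X=\mathbb R^m$ be Euclidean, $x_n\in S\setminus\{0\}$ and $t_n=\|x_n\|\to0$. Along a subsequence, $x_n=t_nv+\frac12t_n\rho_nw_n$ with $\|v\|=1$ and $w_n\to w\in v^\perp$, where either $\rho_n=t_n$, or $\rho_n\to0^+$, $t_n/\rho_n\to0$ and $w\ne0$.*

**Definition 1.1** (see [11]). The point $(0,0)$ is a *local weakly efficient solution*, written $(0,0)\in\mathrm{LWE(P)}$, if $F(x)\cap-\operatorname{int}C=\emptyset$ for all $x\in S$ near $0$. It is a *local firm efficient solution of order 2*, written $(0,0)\in\mathrm{LFE}(2,\mathrm P)$, if $F(0)\cap-C=\{0\}$ and there is $\gamma>0$ such that

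$$d(y,-C)\ge\gamma\|x\|^2\quad\text{for all }x\in S\setminus\{0\}\text{ near }0\text{ and all }y\in F(x).$$

## 2. Second-order approximations of multifunctions and of sets

**Definition 2.1.** A set $J\subseteq L(X,Y)\times B(X,X,Y)$ is an *approximation* (a *strong approximation*, respectively) of $F$ on $W\subseteq X$ if the following holds for each $\varepsilon>0$. For all $x\in W\setminus\{0\}$ near $0$ and for some (every, respectively) $y\in F(x)$, there is $(M,N)\in J$ with

$$\|y-Mx-N(x,x)\|\le\varepsilon(1+\|N\|)\|x\|^2. \tag{1}$$

**Remark 2.1.** In [11] one has $J=A\times B$, the factor $1+\|N\|$ is absent, and $A$ must also be a first-order approximation, that is, $d(y,Ax)=o(\|x\|)$ for some (every) $y\in F(x)$. Thus the approximations of [11] are approximations on $\operatorname{dom}F$ in our sense, and likewise for strong ones. If $B$ is bounded, the requirements at points $x\ne0$ coincide, whether or not $A$ is bounded.

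A *direction* is a triple $\theta=(v,w,\tau)\in X\times X\times\{0,1\}$ with $\|v\|=1$. It is *proper* if $\tau=1$ or $w\notin\mathbb Rv$. Let $D(S)$ consist of the directions $(v,w,1)$ with $w\in T^2(S,v)$ and $(v,w,0)$ with $w\in T''(S,v)$. For $\delta>0$ put $I_\delta(1)=\{1\}$, $I_\delta(0)=(0,\delta]$ and

$$H_\delta(\theta)=\{t(v+rw')\mid t=2rs,\ 0<r\le\delta,\ s\in I_\delta(\tau),\ \|w'-w\|\le\delta\}. \tag{2}$$

Then $\theta\in D(S)$ if and only if $S$ meets $H_\delta(\theta)$ for every $\delta>0$. For a set $E$ of directions, let $H_\delta(E)=\bigcup_{\theta\in E}H_\delta(\theta)$. We call $E$ *bounded* if its components $w$ form a bounded set.

**Definition 2.2.** A sequence $(x_n)$ *follows* $E$ if $x_n\in H_{\delta_n}(\theta_n)$ for large $n$, with $\theta_n\in E$ and $\delta_n\to0^+$. A family $\mathcal E$ of bounded sets of directions *resolves* $S$ if every sequence in $S\setminus\{0\}$ tending to $0$ has a subsequence which follows a member of $\mathcal E$.

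If $\dim X<\infty$, Lemma 1.1 and a rescaling of $v$ show that the singletons $\{\theta\}$, with $\theta\in D(S)$ proper, resolve $S$. In any normed space, a convex set $S$ is resolved by the single set $\{(x/\|x\|,0,1)\mid x\in S\setminus\{0\}\}$. Curved examples are given in Proposition 4.2.

Given $\theta$, $(M,N)$, $c^*\in\Lambda$ and $r,s>0$, we use the two numbers

$$\Gamma_r=\frac1r\langle c^*,Mv\rangle+\langle c^*,Mw+2sN(v,v)\rangle,\qquad \Omega=\|c^*\circ M\|+s(1+\|N\|).$$

For a point written as in (2), we also put $\Pi=Mv+r(Mw'+2sN(v,v))$.

**Lemma 2.1.** (i) *If $\kappa\ge1+\|w\|$, $\delta\le1/(2\kappa)$ and $x=t(v+rw')\in H_\delta(\theta)$, then*

$$\big|\,\|x\|/t-1\big|\le\kappa\delta,\qquad\|Mx+N(x,x)-t\Pi\|\le3\kappa\delta\|N\|t^2. \tag{3}$$

(ii) *Let $(x_n)$ follow a bounded set, with parameters $\theta_n,\delta_n,r_n,s_n,t_n$. Let $x_n,y_n,M_n,N_n$ satisfy (1) with $\varepsilon=\varepsilon_n\to0$. Then there are $\eta_n\to0$ such that, for large $n$ and all $c^*\in\Lambda$,*

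$$\Big|\frac{\langle c^*,y_n\rangle}{t_nr_n}-\Gamma_{r_n}\Big|\le\eta_n\Omega, \tag{4}$$

*where $\Gamma_{r_n}$ and $\Omega$ are formed with $\theta_n,M_n,N_n,s_n$.*

*Proof.* (i) For $u=v+rw'$ we have $\|u-v\|\le\kappa\delta\le\frac12$. Moreover, $Mx+N(x,x)-t\Pi=t^2(N(u,u)-N(v,v))$, and $\|N(u,u)-N(v,v)\|\le\|N\|\|u-v\|(\|u\|+1)$.

(ii) By (i), $\|y_n-t_n\Pi_n\|\le\varepsilon_n'(1+\|N_n\|)t_n^2$ with $\varepsilon_n'\to0$. Also $|\langle c^*,\Pi_n\rangle/r_n-\Gamma_{r_n}|\le\delta_n\|c^*\circ M_n\|$. Since $t_n/r_n=2s_n$, we may take $\eta_n=\delta_n+2\varepsilon_n'$. □

The next lemma describes sequences which the tangent sets do not detect.

**Lemma 2.2.** *Let $\theta=(v,w,\tau)\in D(S)$ be proper and let $(x_n)$ follow $\{\theta\}$. Then $S'=S\cup\{x_n\mid n\in\mathbb N\}$ satisfies $T(S')=T(S)$, $T^2(S',u)=T^2(S,u)$ and $T''(S',u)=T''(S,u)$ for all $u\in X$.*

*Proof.* The identity

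$$tv+\tfrac12t\rho z=t(1-\tfrac12\lambda\rho)v+\tfrac12t\rho(z+\lambda v)$$

shows that $T^2(S,v)$ and $T''(S,v)$ are invariant under addition of $\mathbb Rv$. The second set is a cone. It contains $0$: if $\sigma_nv_n\in S$ with $\sigma_n\to0^+$ and $v_n\to v$, take $\rho_n=(\sigma_n+\|v_n-v\|)^{1/2}$.

Only tangent vectors generated by subsequences of $x_n=t_n(v+r_nw_n')$ need be examined. Those of order 1 lie in $\mathbb R_+v\subseteq T(S)$. For order 2 we must therefore have $u\in\mathbb R_+v$. At $u=0$ both second-order sets equal the contingent cone, so by homogeneity we may take $u=v$.

Suppose that $x_n=t_n'v+\frac12t_n'\rho_nz_n$, with $z_n\to z$ and $t_n',\rho_n\to0^+$, where either (α) $\rho_n=t_n'$ or (β) $t_n'/\rho_n\to0$. Comparing norms gives $t_n'/t_n\to1$. In $X/\mathbb Rv$ we have

$$[z_n]=\lambda_n[w_n'],\qquad\lambda_n=\Big(\frac{t_n}{t_n'}\Big)^2\,\frac{t_n'/\rho_n}{s_n}.$$

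Let $\tau=1$. In case (α), $[z]=[w]$, so $z\in T^2(S,v)$. In case (β), $[z]=0$, so $z\in T''(S,v)$.

Let $\tau=0$. Since $[w]\ne0$, the numbers $\lambda_n$ have a finite limit $\lambda\ge0$. This excludes (α), because $s_n\to0$. In case (β), $[z]=\lambda[w]$, so $z\in T''(S,v)$. □

## 3. Second-order optimality conditions

For a set $J$, a direction $\theta$ and $\delta>0$, consider the following rules.

$(\mathrm N_\delta)$ There exist $(M,N)\in J$, $s\in I_\delta(\tau)$ and $c^*\in\Lambda$ such that

$$\langle c^*,Mv\rangle>0\quad\text{or}\quad\Gamma_\delta>-\delta\,\Omega .$$

$(\mathrm S_\delta)$ For all $(M,N)\in J$ and $s\in I_\delta(\tau)$, there exists $c^*\in\Lambda$ such that

$$\langle c^*,Mv\rangle\ge0\quad\text{and}\quad\Gamma_\delta\ge\delta\,\Omega .$$

Rule $(\mathrm S_\delta)$ remains true when $\delta$ decreases.

**Theorem 3.1 (Necessary condition).** *Assume that $\operatorname{int}C\ne\emptyset$.*

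(i) *If $J$ is an approximation of $F$ on $S$ and $(0,0)\in\mathrm{LWE(P)}$, then $(\mathrm N_\delta)$ holds for every $\theta\in D(S)$ and every $\delta>0$.*

(ii) *Conversely, let $J\neq\emptyset$ be arbitrary. There are a set $S_J\ni0$ and a single-valued $f:X\to Y$, with $f(0)=0$ and with approximation $J$ on $X$, such that $(0,0)$ is weakly efficient for $f$ over $S_J$ and*

$$D(S_J)=\{\theta\mid(\mathrm N_\delta)\text{ holds at }\theta\text{ for all }\delta>0\}.$$

*Proof.* (i) Fix $\delta$ and take $x_n\in S$ following $\{\theta\}$. Choose $y_n\in F(x_n)$ and $(M_n,N_n)\in J$ satisfying (1) with $\varepsilon_n\to0$. For large $n$, weak efficiency provides $c_n^*\in\Lambda$ with $\langle c_n^*,y_n\rangle\ge0$. By (4), $\Gamma_{r_n}\ge-\eta_n\Omega$.

Take $n$ with $\eta_n<\delta$ and $\delta_n\le\delta$. Either $\langle c_n^*,M_nv\rangle>0$, or $\Gamma_\delta\ge\Gamma_{r_n}>-\delta\Omega$.

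(ii) Choose $e\in\operatorname{int}C$ with $\langle c^*,e\rangle\ge1$ on $\Lambda$, and put

$$g_{M,N}(x)=Mx+N(x,x)+(1+\|N\|)\|x\|^{7/3}e .$$

Let $S_J$ be the set of $x$ such that $g_{M,N}(x)\notin-\operatorname{int}C$ for some $(M,N)\in J$. For $x\in S_J$ let $f(x)$ be one such value. Elsewhere use any fixed pair of $J$. Then $J$ is an approximation of $f$, the point $(0,0)$ is weakly efficient, and (i) gives the inclusion "$\subseteq$".

Now let $\theta$ satisfy all the rules $(\mathrm N_\delta)$, and put $\kappa=1+\|w\|$. Fix $\delta\le1/(2\kappa)$ so small that $\frac14\delta^{2/3}>(\frac12+3\kappa)\delta$, and take $M,N,s,c^*$ from $(\mathrm N_\delta)$. It suffices to find $x\in H_\delta(\theta)$ with $\langle c^*,g_{M,N}(x)\rangle>0$.

If $\langle c^*,Mv\rangle>0$, take $x=2rs(v+rw)$ with $r$ small. Otherwise $\alpha+s\beta>0$, where

$$\alpha=\delta^{-1}\langle c^*,Mv\rangle+\langle c^*,Mw\rangle+\delta\|c^*\circ M\|,\qquad\beta=2\langle c^*,N(v,v)\rangle+\delta(1+\|N\|).$$

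If $\tau=0$ and $\alpha>0$, choose $w'$ with $\|w'-w\|\le\delta$ and $\langle c^*,M(v+\delta w')\rangle>0$. Then $x=2\delta s'(v+\delta w')$ works for small $s'>0$.

If $\tau=0$ and $\alpha\le0$, then $\beta>0$ and we may replace $s$ by $\delta$. Hence in all remaining cases $s\ge\delta$. Choose $w'$ with $\|w'-w\|\le\delta$ and

$$\delta^{-1}\langle c^*,Mv\rangle+\langle c^*,Mw'\rangle+s\beta>0.$$

Take $r=\delta$, $t=2\delta s$ and $x=t(v+\delta w')$. Then $\langle c^*,\Pi\rangle>-\frac12\delta t(1+\|N\|)$ and $\|x\|\ge t/2\ge\delta^2$. By (3),

$$\langle c^*,g_{M,N}(x)\rangle\ge(1+\|N\|)\,t^2\big(\tfrac14\delta^{2/3}-(\tfrac12+3\kappa)\delta\big)>0.\qquad\square$$

By (ii), every necessary condition on a direction which depends only on $J$ and $C$, and is valid for all problems with approximation $J$, follows from (i). The next example uses an unbounded linear part.

**Example 3.1.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $S=\{x\mid x_2=2x_1^2\}$ and $F(x)=[x_1^2-\operatorname{sgn}x_2,+\infty)$. As $F$ has no bounded first-order approximation, Theorem 4.1 of [11] does not apply. The pairs $Mx=-\lambda x_2$, $N(x,x')=x_1x_1'$, with $\lambda\ge1$, form an approximation. At $((1,0),(0,4),1)\in D(S)$ we have $Mv=0$, $\Gamma_\delta=2-4\lambda$ and $\Omega=\lambda+2$. Thus $(\mathrm N_{1/2})$ fails and $(0,0)\notin\mathrm{LWE(P)}$.

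The converse of the sufficient condition rests on the following fact: once $(M,N)$ and $s$ are fixed, the vectors $\Pi$ form a convex set, whatever $J$ is.

**Lemma 3.1.** *If $(\mathrm S_\delta)$ fails at $\theta$, there are $(M,N)\in J$, parameters $r,s,w'$ as in (2), and $z\in-C$ such that*

$$\|z-\Pi\|\le\delta rs(1+\|N\|).$$

*If $\operatorname{int}C\ne\emptyset$, one can take $z\in-\operatorname{int}C$.*

*Proof.* Take $(M,N)$ and $s$ for which no admissible $c^*$ exists. The set

$$U=\{Mw'+2sN(v,v)+\delta s(1+\|N\|)b\mid\|w'-w\|\le\delta,\ b\in Y,\ \|b\|<1\}$$

is open and convex, and so is $V=Mv+\bigcup_{0<r\le\delta}rU$.

If $V\cap-C=\emptyset$, separation gives $c^*\in\Lambda$ which is nonnegative on $V$. Letting $r\to0$ yields $\langle c^*,Mv\rangle\ge0$. Taking $r=\delta$ and the infimum over $w'$ and $b$ yields $\Gamma_\delta\ge\delta\Omega$, a contradiction. So $V$ meets $-C$. Being open, it also meets $-\operatorname{int}C$ when this set is nonempty. □

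**Theorem 3.2 (Sufficient condition).**

(i) *Let $F(0)\cap-C=\{0\}$ and let $\mathcal E$ resolve $S$. Assume that for each $E\in\mathcal E$ there are $\delta>0$ and a strong approximation $J$ of $F$ on $S\cap H_\delta(E)$ such that $(\mathrm S_\delta)$ holds throughout $E$. Then $(0,0)\in\mathrm{LFE}(2,\mathrm P)$.*

(ii) *Conversely, let $J\ne\emptyset$ be arbitrary, let $\mathcal E$ resolve $S$, and let $E\in\mathcal E$ be such that no rule $(\mathrm S_\delta)$ holds throughout $E$. Then there are nonzero $x_n\to0$ following $E$ and a single-valued $f$, with $f(0)=0$ and with strong approximation $J$ on $X$, such that $f(x_n)\in-C$ for all $n$. If $\operatorname{int}C\ne\emptyset$, one can have $f(x_n)\in-\operatorname{int}C$. The family $\mathcal E$ still resolves $S\cup\{x_n\mid n\in\mathbb N\}$.*

(iii) *If $(0,0)\in\mathrm{LFE}(2,\mathrm P)$, then $\delta$ and $J$ as in* (i) *exist for every singleton $E=\{\theta\}$. Hence, if $\dim X<\infty$, part* (i) *detects every firm efficient solution of order 2 of every problem* (P).

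*Proof.* (i) Otherwise there are $x_n\in S\setminus\{0\}$ tending to $0$ and $y_n\in F(x_n)$ with $d(y_n,-C)=o(\|x_n\|^2)$. We may assume that $(x_n)$ follows some $E\in\mathcal E$. Take the corresponding $\delta$ and $J$, and choose $(M_n,N_n)\in J$ satisfying (1) with $\varepsilon_n\to0$.

For large $n$ we have $r_n\le\delta$ and $s_n\in I_\delta(\tau_n)$. Let $c_n^*$ be given by $(\mathrm S_\delta)$ at $\theta_n$. Since $\langle c_n^*,M_nv_n\rangle\ge0$, we get $\Gamma_{r_n}\ge\Gamma_\delta\ge\delta\Omega$. By (4) and $\Omega\ge s_n$, for large $n$,

$$d(y_n,-C)\ge\langle c_n^*,y_n\rangle\ge(\delta-\eta_n)t_nr_n\Omega\ge\tfrac14\delta t_n^2 .$$

This is a contradiction, since $\|x_n\|/t_n\to1$.

(ii) For $\delta_n=1/n$, choose $\theta_n\in E$ at which $(\mathrm S_{\delta_n})$ fails. Lemma 3.1 provides $M_n,N_n,r_n,s_n,w_n',z_n$. Put $t_n=2r_ns_n$ and $x_n=t_n(v_n+r_nw_n')$. With $\kappa=1+\sup_E\|w\|$, (3) gives, for large $n$,

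$$\|t_nz_n-M_nx_n-N_n(x_n,x_n)\|\le(\tfrac12+3\kappa)\delta_n(1+\|N_n\|)t_n^2. \tag{5}$$

Pass to a subsequence of distinct nonzero points. Define $f(x_n)=t_nz_n$, and $f(x)=M_0x+N_0(x,x)$ elsewhere, for a fixed $(M_0,N_0)\in J$. By (5), $f$ has the stated properties. A null sequence in the enlarged set has a subsequence which lies in $S$ or is a subsequence of $(x_n)$. This proves the last assertion.

(iii) Let $\gamma$ be as in Definition 1.1, and take $v^*\in X^*$ with $\|v^*\|=\langle v^*,v\rangle=1$. For small $\delta$, every $x\in S\cap H_\delta(\theta)$ satisfies $0<a:=\langle v^*,x\rangle\le\|x\|$, and every $y\in F(x)$ admits $c^*\in\Lambda$ with $\langle c^*,y\rangle\ge\gamma a^2$. Choose $b\in Y$ with $\langle c^*,b\rangle=\gamma$ and $\|b\|\le2\gamma$. Put

$$Mh=a^{-1}\langle v^*,h\rangle(y-a^2b),\qquad N(h,k)=\langle v^*,h\rangle\langle v^*,k\rangle b .$$

Then $y=Mx+N(x,x)$, so these pairs form a strong approximation $J$. Moreover, $c^*\circ M=\mu v^*$ with $\mu\ge0$. Therefore

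$$\Gamma_\delta\ge\mu(\delta^{-1}-\|w\|)+2s\gamma,\qquad\Omega\le\mu+s(1+2\gamma).$$

Rule $(\mathrm S_\delta)$ holds as soon as $\delta^{-1}-\|w\|\ge\delta$ and $\delta(1+2\gamma)\le2\gamma$. □

The approximation in (iii) is built from $F$ itself, so (iii) is a completeness statement and gives no new test. For a prescribed approximation we obtain the following equivalence.

**Corollary 3.1.** *Let $\dim X<\infty$ and $J\neq\emptyset$. The following are equivalent.*

(a) *At each proper $\theta\in D(S)$, rule $(\mathrm S_\delta)$ holds for some $\delta>0$.*

(b) *For every $S'\ni0$ with the same three tangent sets as $S$, and every $F$ with $F(0)\cap-C=\{0\}$ and strong approximation $J$ on $S'$, the point $(0,0)$ is a local firm efficient solution of order 2 over $S'$.*

*If $\operatorname{int}C\ne\emptyset$, firm efficiency may be replaced by weak efficiency in* (b).

*Proof.* Lemma 1.1 and Theorem 3.2(i) give firm, hence weak, efficiency from (a). If (a) fails at $\theta$, Theorem 3.2(ii) with $E=\{\theta\}$ and Lemma 2.2 contradict both versions of (b). □

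**Remark 3.1 (Deduction of the conditions of [11]).** Let $J=A\times B$ with $A$ bounded. Let $A$ and $B$ be asymptotically pointwise compact. This means that their bounded sequences have pointwise convergent subsequences, and that sequences with norms tending to infinity have, after normalization, a subsequence with a nonzero pointwise limit.

Let $\bar A$ and $B_1$ be the sequential pointwise closures of $A$ and $B$. Let $B_0$ be the cone of pointwise limits of $\sigma_nN_n$, where $N_n\in B$ and $\sigma_n\to0^+$. Put

$$Z(\theta)=\{Mw+2N(v,v)\mid M\in\bar A,\ N\in B_\tau\}\cup\{N(v,v)\mid N\in B_0\setminus\{0\}\}.$$

For $(M_n,N_n)\in J$ and $s_n\in I_{1/n}(\tau)$, the vectors

$$\zeta_n=\frac{M_nw+2s_nN_n(v,v)}{1+s_n\|N_n\|}$$

have a subsequence converging to a positive multiple of a point of $Z(\theta)$. Indeed, we may assume that $M_n$ converges pointwise and that $s_n\|N_n\|\to a\in[0,\infty]$. If $a<\infty$, a subsequence of $s_nN_n$ converges pointwise to an element of $B_\tau$. If $a=\infty$, use $N_n/\|N_n\|$. Note also that $\Omega\le k(1+s_n\|N_n\|)$, where $k=1+\sup_A\|M\|$.

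For $v\ne0$, Theorem 4.1(ii) of [11] asserts that weak efficiency implies $Z(\theta)\not\subseteq-\operatorname{int}C$ whenever $\theta\in D(S)$ and $Av\subseteq-\operatorname{bd}C$. (It is tacitly assumed there that $S\subseteq\operatorname{dom}F$ near $0$.) In this situation $\langle c^*,Mv\rangle\le0$ always holds, so $(\mathrm N_{1/n})$ gives $\xi(\zeta_n)\ge-k/n$. The assertion follows in the limit.

Theorem 4.2 of [11] assumes that $X=\mathbb R^m$, that $(A,B)$ is a strong approximation and that $Av\subseteq\operatorname{cl}C$ on $T(S)$. It further assumes $Z(\theta)\cap-\operatorname{cl}C=\emptyset$ for the directions of Lemma 1.1 such that $\bar Av$ meets $-\operatorname{cl}C$. At such a direction, failure of every $(\mathrm S_{1/n})$ would give $\xi(\zeta_n)\le k/n$, hence a point of $Z(\theta)$ in $-\operatorname{cl}C$. So some $(\mathrm S_\delta)$ holds.

At the other directions, compactness gives $\eta>0$ with $\xi(Mv)\ge2\eta$ on $A$. The set $\{(M+M',0)\mid M\in A,\ \|M'\|\le\eta\}$ is a strong approximation, because the first-order remainder equals $M'x$ for a small operator $M'$ of rank at most one. This set is bounded and $\xi((M+M')v)\ge\eta$ on it, so it satisfies $(\mathrm S_\delta)$ for small $\delta$. Thus Theorem 3.2(i) contains Theorem 4.2 of [11], read with the condition $F(0)\cap-C=\{0\}$ which firm efficiency requires.

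In the following example, all four assumptions of [11] mentioned in the introduction fail.

**Example 3.2.** Let $X=\ell^2\times\mathbb R$ and $Y=\mathbb R^2$ carry their Hilbert norms. Let $C=\mathbb R^2_+$, $S=\{(p,q)\mid q\ge\|p\|^2\}$ and

$$F(p,q)=\{(\lambda q-\tfrac12\|p\|^2)(1,1)+\langle a,p\rangle(1,-1)\mid\lambda\ge1,\ a\in\ell^2\}.$$

Then $F(0)=\{0\}$ and all other values are unbounded. The linear and quadratic parts of the displayed polynomials form a strong approximation. Its linear part is unbounded and does not map $T(S)$ into $C$. It is not asymptotically pointwise compact: take $\lambda=1$ and $a=ne_n$, with $(e_n)$ orthonormal.

The set $S$ is resolved by the single set

$$E=\{((p,q),(0,2\|p\|^2),1)\mid q\ge0,\ \|p\|^2+q^2=1\}.$$

For $c^*=(1,1)/\sqrt2$ and $\delta=1/3$ we have on $E$ that $\langle c^*,Mv\rangle=\sqrt2\lambda q\ge0$ and

$$\Gamma_\delta=\sqrt2\,\big(3\lambda q+(2\lambda-1)\|p\|^2\big)\ge\sqrt2\lambda\ge\tfrac13\big(\sqrt2\lambda+1+\tfrac1{\sqrt2}\big)=\delta\Omega .$$

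Hence $(0,0)\in\mathrm{LFE}(2,\mathrm P)$.

## 4. Pointwise forms and conditions without gap

Under compactness, the parameter $\delta$ can be eliminated in two important cases. For $A\subseteq L(X,Y)$ put

$$\Lambda(v)=\{c^*\in\Lambda\mid\langle c^*,Mv\rangle\ge0\ \text{ for all }M\in A\}.$$

**Proposition 4.1.** *Let $J=A\times B$, where $A$ and $B$ are nonempty, bounded and sequentially compact for pointwise convergence.*

(i) *Let $A$ be convex. Some $(\mathrm S_\delta)$ holds at $(v,w,1)$ if and only if, for all $N\in B$ and all $M\in A$ with $Mv\in-\operatorname{cl}C$, there is $c^*\in\Lambda(v)$ with $\langle c^*,Mw+2N(v,v)\rangle>0$.*

(ii) *Let $A=\{M\}$ and $Mv\in-\operatorname{cl}C$. Some $(\mathrm S_\delta)$ holds at $(v,w,0)$ if and only if one of the following holds:*

- (a) *$\langle c^*,Mw\rangle>0$ for some $c^*\in\Lambda(v)$;*
- (b) *for each $N\in B$ there is $c^*\in\Lambda$ with $c^*\circ M=0$ and $\langle c^*,N(v,v)\rangle>0$.*

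*Proof.* (i) If every $(\mathrm S_{1/n})$ fails, Lemma 3.1 gives

$$M_nv+r_n\big(M_nw+2N_n(v,v)+o(1)\big)\in-C,\qquad r_n\to0^+ .$$

A subsequential pointwise limit $(M,N)\in J$ satisfies $Mv\in-\operatorname{cl}C$. Applying any $c^*\in\Lambda(v)$ and dividing by $r_n$, we get $\langle c^*,Mw+2N(v,v)\rangle\le0$. So the stated condition fails.

Conversely, let $(\mathrm S_\delta)$ hold. Suppose that $Mv\in-\operatorname{cl}C$ and that $z=Mw+2N(v,v)$ satisfies $\langle c^*,z\rangle\le0$ on $\Lambda(v)$. By the bipolar theorem, $-z\in\operatorname{cl}(\mathbb R_+Av+C)$. Choose $\lambda\ge0$, $M'\in A$ and $c\in C$ with $\|z+\lambda M'v+c\|\le\delta/2$. For small $r\in(0,\delta]$, apply the rule to $N$ and $M_r=(1-\lambda r)M+\lambda rM'\in A$. Its multiplier satisfies

$$\delta\le\Gamma_\delta\le\Gamma_r\le\langle c^*,\lambda M'v+z\rangle+O(r)\le\delta/2+O(r),$$

which is impossible for small $r$.

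(ii) Condition (a) gives the rule because $B$ is bounded. In (b), compactness of $\{N(v,v)\mid N\in B\}$ allows the multipliers to be chosen with $\langle c^*,N(v,v)\rangle$ bounded away from $0$. This also gives the rule.

Conversely, let $(\mathrm S_\delta)$ hold and (a) fail. Fix $N\in B$. For $s\in(0,\delta]$, the multiplier $c_s^*$ lies in $\Lambda(v)$. Hence $\langle c_s^*,Mv\rangle=0$, $\langle c_s^*,Mw\rangle\le0$ and

$$2s\langle c_s^*,N(v,v)\rangle\ge\delta(\|c_s^*\circ M\|+s).$$

A weak-star cluster point $c^*\in C^*$, as $s\to0$, satisfies $c^*\circ M=0$ and $\langle c^*,N(v,v)\rangle\ge\delta/2$. Normalizing it gives (b). □

For smooth objectives, (i) and (ii)(a) are conditions of the type used in [4, 8, 15, 16]. By Corollary 3.1, (ii)(b) is the only alternative that can be added for mappings with a given second-order Taylor expansion. It covers $\|x\|^2$ on $\mathbb R^2$, which Theorem 4.2 of [11] does not. We also obtain a limit on all conditions of this kind.

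**Corollary 4.1.** *Let $\dim X<\infty$ and $J=\{(M,N)\}$, with $c^*\circ M\ne0$ for all $c^*\in\Lambda$. If $T(S)\cap M^{-1}(-\operatorname{cl}C)$ contains infinitely many rays, then statement* (b) *of Corollary 3.1 is false.*

*Proof.* This cone is closed, so it contains unit vectors $v_n\to v$ with $\rho_n=\|v_n-v\|>0$ and $(v_n-v)/\rho_n\to w$. Since $\|w\|=1$ and $\|v+\rho_nw\|=1+o(\rho_n)$, we have $w\notin\mathbb Rv$. Choosing $t_nu_n\in S$ with $0<t_n\le\rho_n^2$ and $\|u_n-v_n\|\le\rho_n^2$ shows that $w\in T''(S,v)$.

For $c^*\in\Lambda(v)$ we have $\langle c^*,M(v_n-v)\rangle\le0$, so $\langle c^*,Mw\rangle\le0$. Both alternatives of Proposition 4.1(ii) fail, and Corollary 3.1 applies. □

Larger sets $E$ carry more information about $S$ and avoid this obstruction.

**Definition 4.1.** (i) A bounded set $E$ of directions with $\tau=1$ *generates* $S$ if $\{E\}$ resolves $S$ and

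$$\sup_{(v,w,1)\in E}d(tv+\tfrac12t^2w,S)=o(t^2)\quad\text{as }t\to0^+.$$

(ii) A strong approximation $J$ of $F$ on $S$ is *exact* if

$$\sup_{(M,N)\in J}d(Mx+N(x,x),F(x))=o(\|x\|^2)\quad\text{as }x\to0\text{ in }S.$$

For instance, if $F(x)=\{f_i(x)\mid i\in I\}$ and $f_i(x)=M_ix+N_i(x,x)+o(\|x\|^2)$ uniformly in $i$, then the pairs $(M_i,N_i)$ form an exact approximation.

**Theorem 4.1 (Necessary and sufficient condition).** *Let $E$ generate $S$, let $J$ be a bounded exact approximation of $F$ on $S$, and let $F(0)\cap-C=\{0\}$. Then $(0,0)\in\mathrm{LFE}(2,\mathrm P)$ if and only if $(\mathrm S_\delta)$ holds throughout $E$ for some $\delta>0$.*

*Proof.* Sufficiency is Theorem 3.2(i). If no such $\delta$ exists, the construction leading to (5) gives $(v_n,w_n,1)\in E$, $(M_n,N_n)\in J$ and $x_n=t_nv_n+\frac12t_n^2w_n+o(t_n^2)$ with

$$d(M_nx_n+N_n(x_n,x_n),-C)=o(t_n^2).$$

Since $E$ generates $S$, there are $x_n'\in S$ with $\|x_n'-x_n\|=o(t_n^2)$. As $J$ is bounded, the displayed estimate holds with $x_n'$ in place of $x_n$. Exactness then gives $y_n\in F(x_n')$ with $d(y_n,-C)=o(\|x_n'\|^2)$. So $(0,0)\notin\mathrm{LFE}(2,\mathrm P)$. □

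Theorem 4.1 needs no Legendre-type condition and no restriction on the critical cone. Generating sets can often be written down explicitly.

**Proposition 4.2.** (i) *Let $K\subseteq X$ be any cone containing $0$. Let $\Psi:U\to V$ be a $C^2$ diffeomorphism between open neighborhoods of $0$, with $\Psi(0)=0$, $\Psi'(0)=I$ and $S\cap V=\Psi(K\cap U)$. Then $S$ is generated by*

$$\{(v,\Psi''(0)(v,v),1)\mid v\in K,\ \|v\|=1\}.$$

(ii) *Let $X$ be a Banach space, $Q\subseteq\mathbb R^m$ a polyhedral convex cone, and $G:X\to\mathbb R^m$ a $C^2$ mapping with $G(0)=0$. Write $G',G''$ for its derivatives at $0$, and assume that $G'X-Q=\mathbb R^m$. For all large $R$, the set $S=G^{-1}(Q)$ is generated by*

$$E=\{(v,w,1)\mid\|v\|=1,\ \|w\|\le R,\ G'v\in Q,\ G'w+G''(v,v)\in Q\}.$$

(iii) *If $E_i$ generates $S_i$ for $i=1,\dots,l$, then $\bigcup E_i$ generates $\bigcup S_i$.*

*Proof.* Part (i) is Taylor's formula for $\Psi(tv)$, and (iii) follows by passing to subsequences.

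For (ii), Robinson's stability theorem [17] gives $d(x,S)\le k\,d(G(x),Q)$ for some $k$ and all $x$ near $0$. Uniformly on $E$,

$$G(tv+\tfrac12t^2w)=tG'v+\tfrac12t^2(G'w+G''(v,v))+o(t^2).$$

This proves the estimate in Definition 4.1(i).

We next claim that there is $k'$ such that $G'x+z\in Q$ implies

$$x=a+b,\qquad G'a\in Q,\qquad G'b+z\in Q,\qquad\|b\|\le k'\|z\| \tag{6}$$

for some $a,b\in X$. For each closed orthant $O$ of $\mathbb R^m$, the cone $\{(p,z)\in G'X\times O\mid p+z\in Q\}$ is finitely generated. Write $(G'x,z)$ as a nonnegative combination of its generators. Let $(p,z)$ be the part coming from the generators with nonzero second component. The $\ell^1$ norm is additive on $O$, so $\|p\|\le\mathrm{const}\,\|z\|$. The image $b$ of $p$ under a fixed linear right inverse $G'X\to X$, together with $a=x-b$, satisfies (6).

Now let $x\to0$ in $S\setminus\{0\}$, and apply (6) to $z=G(x)-G'x=\frac12G''(x,x)+o(\|x\|^2)$. Put $t=\|a\|$, $v=a/t$ and $w'=2b/t^2$. Then $t/\|x\|\to1$, $x=tv+\frac12t^2w'$, $G'v\in Q$, and eventually $\|w'\|\le k'(\|G''\|+1)$. Moreover,

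$$G'w'+G''(v,v)+\epsilon\in Q,\qquad\epsilon\to0 .$$

Representing the signed coordinate vectors of $\mathbb R^m$ in $G'X-Q$, we can write $\epsilon=G'h-q$ with $q\in Q$ and $\|h\|=O(\|\epsilon\|)$. Hence $(v,w'+h,1)\in E$ eventually, provided that $R\ge k'(\|G''\|+1)+1$. Since $h\to0$, the family $\{E\}$ resolves $S$. □

To sum up, $(\mathrm N_\delta)$ and $(\mathrm S_\delta)$ contain the second-order conditions of [11] and cannot be improved for the approximations of Definition 2.1. By Remark 2.1, they are also best possible for the approximations of [11] whenever $B$ is bounded, with $A$ arbitrary. If $B$ is unbounded and only the smaller remainders of [11] are allowed, both rules remain valid, but we do not claim that they are optimal. For example, on $\mathbb R^2$ the pair $A=\{0\}$, $B=\{x_1^2+\lambda x_2^2\mid\lambda\ge1\}$ then forces quadratic growth, although $(\mathrm S_\delta)$ fails at $v=(1,0)$. In finite dimensions, Theorem 3.2(iii) shows that such solutions are detected by another approximation.
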